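\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Ew}{\cE^{\mathrm{weak}}}
\newcommand{\Es}{\cE^{\mathrm{strong}}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\VC}{\mathrm{VC}}
\newcommand{\Ld}{\mathrm{Ldim}}
\newcommand{\Rep}{\mathrm{RepDim}}
\newcommand{\eps}{\varepsilon}

\title{A Square-Root Law for Private Federated Learning\\ and the Spectrum of Its Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
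Under federated $f$-differential privacy, a client may use its own $n$ records freely, but the records of other clients only privately. We determine how much it can gain from arbitrarily many collaborators, for every binary concept class on a countable domain. Under Gaussian differential privacy with no trusted server, the best achievable excess risk is $\sqrt{r_n/n}$, up to logarithmic factors in the risk and the sample size. Here $r_n$ measures how well a concept can be recovered from $n$ unlabeled points and bounded advice. We also characterize $r_n$ by a two-point testing problem. We then show that the exponents at which this risk can decay form exactly the set $\{0\}\cup[\frac12,\frac34]\cup\{1,\infty\}$. In particular, on a class of VC dimension at most two, no number of clients or rounds improves on the rate $n^{-1/2}$ of training alone. On the same class, a trusted server achieves the rate $1/n$, even against a coalition of all other clients.
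\end{abstract}

\section{Introduction}

Zheng, Chen, Long and Su \cite{ZCLS21} introduced \emph{federated $f$-differential privacy}. It protects each record of a client against one other client (the weak notion) or against all of them together (the strong notion). Their framework \texttt{PriFedSync} trains a personalized model for each client and does not trust the server. They analyze its privacy and study its accuracy by experiment.

A client's final model does not have to hide that client's own records. A client with $n$ records can therefore always train alone, and on a VC class it obtains excess risk of order $n^{-1/2}$. Without privacy, enough collaborators would drive this risk to zero. With privacy, one might expect the same outcome at the price of more collaborators. This leads to our question:
\begin{center}
\emph{How much can a client learn from arbitrarily many private collaborators,\\ and how does the answer depend on whom it has to trust?}
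\end{center}
We call the best excess risk achievable with any number of clients the \emph{risk floor}. Our contributions are the following.
\begin{enumerate}
\item We characterize the floor of every VC class under an untrusted server, up to logarithms (Theorem~\ref{thm:law}). It is $\sqrt{r_n/n}$, where the definition of $r_n$ involves no privacy, interaction or label noise. The lower bound covers all interactive protocols, including those with private channels between clients. One round of noisy averaging attains the upper bound.

\item We determine all exponents at which the floor can decay (Theorems~\ref{thm:regimes} and~\ref{thm:spectrum}, and Table~\ref{tbl}). Every exponent in $[1/2,3/4]$ occurs, and none in $(3/4,1)$ does.

\item We construct a class of VC dimension at most two on which federation with an untrusted server gains only a constant factor over training alone, for every finite privacy budget. Thus distrusting the server can raise the floor by a factor of order $\sqrt n$. Collusion among the clients of a trusted server raises it by at most a factor independent of $n$.
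\end{enumerate}

\begin{table}[t]
\centering\small
\begin{tabular}{l|c|c}
\toprule
Class & Trusted server (weak or strong) & Untrusted server\\ \midrule
$\Rep<\infty$ & $0$ & $0$\\
$\Rep=\infty$, $\Ld<\infty$ & $\Theta(1/n)$ & $\Theta(1/n)$\\
$\Ld=\infty$, $\VC<\infty$ & $\Theta(1/n)$ & from $\tilde\Theta(n^{-3/4})$ to $\Theta(n^{-1/2})$\\
$\VC=\infty$ & $1/2$ & $1/2$\\
\bottomrule
\end{tabular}
\caption{Risk floors in terms of the representation, Littlestone and VC dimensions.}
\label{tbl}
\end{table}

Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:model} gives the model and the protocol, and Section~\ref{sec:analysis} states the results. Section~\ref{sec:classes} constructs the classes that realize the rates. The proofs are in the appendices.

\subsection{Related Work}
\label{sec:related}

The strong and weak notions of \cite{ZCLS21} are record-level forms of joint and marginal differential privacy \cite{KPRU14,KMRR18}. Record-level joint privacy for convex optimization is studied in \cite{HJL23}. The work \cite{ABS24} separates the marginal, joint and billboard models on particular tasks. Those separations concern how many clients are needed, and the errors vanish as clients are added. Ours persist for every number of clients. Other forms of private collaboration appear in \cite{BKN20}, which combines a small curator with local randomizers, and in \cite{HPB26}, where two parties privately assess whether to combine their data.

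The closest work is on semi-private learning \cite{BNS13,ABM19}, where a curator holds a public sample and a private sample. Alon, Bassily and Moran \cite{ABM19} show that about $\VC/\alpha$ public examples suffice for excess risk $\alpha$. They also show that, under pure privacy, $\Omega(1/\alpha)$ are necessary unless none are. Treating a client's own records as public gives the trusted-server column of Table~\ref{tbl}, with small changes. This does not address an untrusted server, because the curator has to see both samples.

The representation dimension characterizes pure private learning \cite{BNS19} and corresponds to one-way communication complexity \cite{FX15}. Our parameter $r_n$ extends probabilistic representations to decoders that hold $n$ unlabeled points. The Littlestone dimension characterizes approximate private learnability \cite{ALMM19,BLM20}. We use the Ramsey method of \cite{ALMM19} and the globally stable learner of \cite{BLM20}.

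Several other ideas are borrowed. The product structure of transcripts is a standard tool in two-party privacy \cite{MMP10}. Our lower bound uses the minimax proof of the hard-core lemma \cite{Imp95}. Decoding a hash with side information goes back to \cite{SW73}, and describing a rate by a two-point modulus to \cite{DL91}. Lemma~\ref{lem:rank} uses a finite form of the stability of Hilbert space \cite{KM81}. The classes of Section~\ref{sec:classes} were suggested by the role of covering spaces as obstructions in agreement testing \cite{BM24,DD24}.

\section{Private Federated Learning}
\label{sec:model}

Let $X$ be countable and let $\cH\subseteq\{\pm1\}^X$ be nonempty. We identify a concept with its positive set. For a distribution $D$ on $X\times\{\pm1\}$, put $\err_D(g)=\Pr_D(g(x)\ne y)$. Each of $m$ clients holds a dataset $S^{(i)}$ of $n$ records and ends with its own classifier $\hat h_i\in\{\pm1\}^X$. The \emph{worst-case excess risk} of an algorithm is
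\[
\sup_D\max_{i\le m}\Big(\E\,\err_D(\hat h_i)-\inf_{h\in\cH}\err_D(h)\Big),
\]
where all records are drawn independently from $D$. Privacy is required for all datasets.

A random variable is \emph{$\mu$-GDP in $S^{(j)}$} if, whenever one record of $S^{(j)}$ is replaced and all other records are fixed, its two laws are at least as hard to distinguish as $N(0,1)$ and $N(\mu,1)$ \cite{DRS22}. Fix $\mu\in(0,\infty)$. None of our bounds depends on $\mu$.

With a \emph{trusted server}, any randomized map from the datasets to $(\hat h_1,\dots,\hat h_m)$ is allowed. As in \cite{ZCLS21}, it is weakly private if $\hat h_i$ is $\mu$-GDP in $S^{(j)}$ for all $i\ne j$. It is strongly private if $(\hat h_i)_{i\neq j}$ is $\mu$-GDP in $S^{(j)}$ for all $j$.

With an \emph{untrusted server}, the clients and the server have independent coins. They exchange messages over pairwise private channels for any finite number of rounds. Messages lie in standard Borel spaces, and computation is unrestricted. A party's view consists of its data, coins and messages, and $\hat h_i$ is a function of the view of Client $i$. For every $j$, the joint view of the server and all clients other than $j$ must be $\mu$-GDP in $S^{(j)}$. \texttt{PriFedSync} with noisy SGD has this form, because each client privatizes what it uploads.

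\begin{definition}
The \emph{risk floors} $\Ew_n\le\Es_n\le\cE_n$ of $\cH$ are the infima of the worst-case excess risk over all $m$ and, respectively, over all weakly private algorithms, all strongly private algorithms, and all private protocols with an untrusted server.
\end{definition}

A \emph{random menu} is a random list $(A_1,\dots,A_B)$ of possibly randomized procedures. Its length $B$ is a fixed finite number, and it is drawn independently of the data. All our protocols that communicate with an untrusted server are instances of Algorithm~\ref{alg}.

\begin{algorithm}[t]
\DontPrintSemicolon
The server draws a menu $(A_1,\dots,A_B)$ of learners and announces it\;
Client $i$ trains each $A_b$ on its first $n-1$ records, obtaining $g_{i,b}$\;
Client $i$ computes the vector in $\{0,1\}^B$ of their losses on its last record\;
Client $i$ adds $N(0,B\mu^{-2}I)$ and uploads the result; the server broadcasts the sum\;
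Client $i$ subtracts its own upload, finds a smallest coordinate $b$, and keeps $g_{i,b}$\;
\caption{Private selection from a menu}
\label{alg}
\end{algorithm}

\begin{lemma}
\label{lem:menu}
Suppose a random menu of learners satisfies, for every $D$,
\[
\E_{\rm menu}\min_b\E_{S\sim D^{n-1}}\err_D(A_b(S))\le\inf_{h\in\cH}\err_D(h)+e.
\]
Then $\cE_n\le e$.
\end{lemma}
\begin{proof}
A loss vector has sensitivity at most $\sqrt B$, so each upload is $\mu$-GDP. The other parties learn about a client only through its upload. Given the menu, the average of the other clients' uploads is independent of Client $i$. Its $b$th coordinate is unbiased for the expected risk of $A_b$ and has variance at most $(1+B\mu^{-2})/(m-1)$. Selection therefore adds at most $2\sqrt{B(1+B\mu^{-2})/(m-1)}$ to the expected risk. Let $m\to\infty$.
\end{proof}

We do not optimize the number of clients, and it can be very large. The floors concern infinite classes and information-theoretic privacy; a finite class has floor zero. We assume identically distributed clients. The lower bounds therefore also apply to any heterogeneous model that contains this case.

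\section{Analysis of the Risk Floor}
\label{sec:analysis}

\subsection{Preliminaries}

For a distribution $P$ on $X$, write $P_h$ for the law of $(x,h(x))$ with $x\sim P$. Empirical measures carry a hat. We write $\Ld$ for the Littlestone dimension, which is the optimal mistake bound in realizable online learning. We have $\Rep<\infty$ if there is a random menu of classifiers that, for all $P$ and $h\in\cH$, contains with probability at least $3/4$ some $g$ with $P(g\ne h)\le1/4$. The notation $\tilde\Theta$ hides powers of $\ln n$. We use the following known facts.
\begin{enumerate}[label=(F\arabic*)]
\item \cite{DRS22} For two inputs that differ in $k$ records, a $\mu$-GDP output satisfies the $k\mu$-GDP guarantee. Its two laws are then mutually absolutely continuous, and the likelihood ratio has second moment at most $\exp(k^2\mu^2)$. An event of probability at least $1/2$ under one law has probability at least $\Phi(-k\mu)$ under the other, where $\Phi$ is the normal distribution function.

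\item \cite{BBL05,Hau95,HLW94} A class of VC dimension $d$ has at most $(n+1)^d$ traces on $n$ points. It has $\xi$-nets in $L_1(P)$ of size $O_d(\xi^{-d})$. With probability at least $1-n^{-2}$ over $n$ samples, all its sets $E$ satisfy
\[
|P(E)-\hat P(E)|\le C_d\Big(\sqrt{\hat P(E)\ln n/n}+\ln n/n\Big).
\]
Empirical risk minimization has expected excess risk $O(\sqrt{d/n})$. Given $n-1$ examples from $P_h$, the one-inclusion learner has expected error at most $d/n$.

\item \cite{BNS19} If $\Rep<\infty$, then, by boosting, the error and the failure probability in its definition can both be made arbitrarily small.

\item \cite{BLM20} If $\Ld<\infty$, there are constants $C,\eta>0$ and randomized learners $G_s$, $s\ge1$, with the following property. For all $P$ and $h\in\cH$, some $g$ satisfies $P(g\ne h)\le C/s$ and $\Pr_{S\sim P_h^s}(G_s(S)=g)\ge\eta$.

\item (Shelah and Hodges; see \cite{ALMM19}.) If $\Ld=\infty$, then for every $T$ there is a sequence of $T$ points on which $\cH$ realizes all threshold functions.
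\end{enumerate}

\subsection{Representation Radius and Resolution}

\begin{definition}
The \emph{representation radius} of $\cH$ is
\[
r_n=\inf\ \sup_{P,\,h\in\cH}\ \E_{\rm menu}\min_b\ \E_{U\sim P^n}\,P\big(A_b(U)\ne h\big),
\]
where the infimum is over random menus of \emph{decoders} $A_b:X^n\to\{\pm1\}^X$.
\end{definition}
We think of $b$ as advice from someone who knows $P$, $h$ and the menu, but does not see the unlabeled sample $U$. The advice may be long, but its length is bounded independently of $P$ and $h$. The radius is nonincreasing in $n$. By (F3), it is zero when $\Rep<\infty$.

An \emph{$n$-sample test} is a function $\varphi:(X\times\{\pm1\})^n\to[0,1]$. Write $\varphi(P,h)=\E_{S\sim P_h^n}\varphi(S)$. The test \emph{separates} $(P,h,h')$ if $|\varphi(P,h)-\varphi(P,h')|\ge1/2$.

\begin{definition}
The \emph{resolution} $\rho_n$ of $\cH$ is the infimum of the numbers $r\ge0$ for which there exist a random $n$-sample test $\varphi$ and $\eta>0$ such that
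\[
\Pr_\varphi\big(\varphi\text{ separates }(P,h,h')\big)\ge\eta
\quad\text{for all $P$ and $h,h'\in\cH$ with }P(h\ne h')>r.
\]
\end{definition}
A test designed for a given triple separates it as soon as $P(h\neq h')\ge 1/n$. In the definition the test is drawn without knowing the triple. It only has to succeed with some uniformly positive probability.

\subsection{The Square-Root Law}

The analysis has three steps. The first converts an arbitrary private protocol into decoders that use no labels. The second converts decoders into a protocol. The third shows that pairs of concepts are the only obstruction to decoding.

\begin{lemma}
\label{lem:lower}
If $\Rep=\infty$, then $\Ew_n\ge1/(32n)$. Moreover, $r_{n\lceil32\ln n\rceil}\le2^{15}\,n\,\cE_n^2$ for $n\ge2$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

The idea is to place a faint label signal on a region of mass $r$. A signal of strength about $1/\sqrt{nr}$ is invisible in one client's records. An accurate protocol must still find it, so the information comes from the transcript. A minimax argument combines the regions, and privacy compresses the transcript to bounded advice.

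\begin{lemma}
\label{lem:upper}
If $\VC<\infty$, then $\cE_n\le C\sqrt{r_{\lfloor n/3\rfloor}\ln n/n}+C\ln n/n$ for large $n$, where $C$ depends only on the VC dimension.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

\begin{lemma}
\label{lem:test}
Every class satisfies $\rho_{2n}\le80\max\{r_n,1/n\}$. If $\VC<\infty$, then $r_n\le\rho_{\lfloor n/(C\ln n)\rfloor}+4/n$ for large $n$, where $C$ depends only on the VC dimension.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:test}.
\end{proof}

Together, the three lemmas give the characterization.

\begin{theorem}[Square-root law]
\label{thm:law}
Suppose $\VC<\infty$ and $\Rep=\infty$. There is a constant $C$, depending only on the VC dimension, such that for every $\mu$ and all large $n$,
\[
\frac1{200}\sqrt{\frac{r_{n\lceil32\ln n\rceil}}{n}}\ \le\ \cE_n\ \le\ C\sqrt{\frac{r_{\lfloor n/3\rfloor}\ln n}{n}}+\frac{C\ln n}{n},
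\]
and
\[
\frac{\rho_{2n}}{80}-\frac1n\ \le\ r_n\ \le\ \rho_{\lfloor n/(C\ln n)\rfloor}+\frac4n .
\]
\end{theorem}

\subsection{The Possible Rates}

\begin{theorem}
\label{thm:regimes}
The following hold for every class $\cH$ and every $\mu$.
\begin{enumerate}[label=(\alph*)]
\item If $\Rep<\infty$, all three floors are $0$. If $\VC=\infty$, all three are $1/2$.
\item If $\Rep=\infty$ and $\VC=d<\infty$, then $1/(32n)\le\Ew_n\le\Es_n\le d/n$.
\item If $\Rep=\infty$ and $\Ld<\infty$, then $\cE_n=\Theta(1/n)$.
\item If $\Ld=\infty$ and $\VC<\infty$, then $\cE_n=\Omega\big(n^{-3/4}(\ln n)^{-1/4}\big)$ and $\cE_n=O(n^{-1/2})$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:regimes}. Parts (a) and (b) adapt known arguments \cite{BNS13,ABM19}.
\end{proof}

Case (c) occurs. Lines in $\F_p^2$ have Littlestone dimension two and representation dimension $\Omega(\log p)$ \cite{FX15}, and one can take their disjoint union over all primes $p$. The next theorem fills the whole range allowed by (d).

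\begin{theorem}
\label{thm:spectrum}
For every $\beta\in[1/2,3/4]$, there is a class of finite VC dimension with $\cE_n=\tilde\Theta(n^{-\beta})$. For $\beta=1/2$, there is a class of VC dimension at most two with $\cE_n=\Theta(n^{-1/2})$ and $\Es_n=\Theta(1/n)$. Consequently, the values of $\liminf_{n}\ln(1/\cE_n)/\ln n$ over all classes form exactly the set
\[
\{0\}\cup[1/2,3/4]\cup\{1,\infty\}.
\]
\end{theorem}
\begin{proof}
See the end of Section~\ref{sec:classes}.
\end{proof}

\section{Checksum Classes}
\label{sec:classes}

A concept will be a route through a butterfly network together with a running checksum. A client can compute differences of the checksum along the part of the route it has seen. Bounded advice, however, cannot give it a reference point for the checksum itself.

Fix integers $K,T\ge1$ and a prime $Q$, and let $V=\F_Q^4$. For $a,b\in V$, let $\chi(a,b)\in\{0,\dots,Q-1\}$ be their inner product, viewed as an integer. A pair of strings $a,b\in V^T$ defines a \emph{route} with vertices
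\[
x_t=(K,Q,T,t;\ b_1,\dots,b_t,a_{t+1},\dots,a_T),\qquad 0\le t\le T.
\]
We call $t$ the \emph{level}. Given $\sigma_0\in\Z$, define the checksums $\sigma_t=\sigma_{t-1}+\chi(a_t,b_t)\in\Z$. The domain consists of all pairs (vertex, integer). Given sets $A_K\subseteq2\Z$, the concepts are
\[
h_{a,b,\sigma_0}=\{(x_t,j):0\le t\le T,\ j-\sigma_t\in A_K\},
\]
over all $K\ge K_0$ and all $Q,T,a,b,\sigma_0$. Vertices at levels $t<t'$ reveal $a_s$ and $b_s$ for all $t<s\le t'$. This gives the following property.
\begin{itemize}
\item[$(*)$] Two routes with two common vertices share the segment between them. Their checksums differ by a constant on all their common vertices.
\end{itemize}

The class $\cH_0$ has $K_0=1$ and $A_K=2\Z$. For $0<c<1$, the class $\cH_c$ uses the sets provided by the next lemma.

\begin{lemma}
\label{lem:sets}
Let $0<c<1$ and $k=\lceil2/c\rceil$. There are constants $C,K_0$ and sets $A_K\subseteq\{2,4,\dots,2K\}$ for $K\ge K_0$ such that:
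\begin{enumerate}[label=(A\arabic*)]
\item $|A_K|\ge K^{1-c}/2$;
\item every arithmetic progression of length $\ell$ contains at most $C\ell^{1-c}$ elements of $A_K$;
\item any $k$ distinct integers lie together in at most $C$ translates of $A_K$.
\end{enumerate}
The resulting class $\cH_c$ has finite VC dimension. The class $\cH_0$ has VC dimension at most two.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:sets}.
\end{proof}

\begin{lemma}
\label{lem:hard}
The class $\cH_0$ has $\rho_n=1$ for all $n$. For $0<c<1$, the class $\cH_c$ has $\rho_n=\Omega(n^{-c/2})$. Every class with $\Ld=\infty$ has $\rho_n\ge1/(16\sqrt n)$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:hard}.
\end{proof}

\begin{lemma}
\label{lem:decode}
For $0<c<1$, the class $\cH_c$ has $r_n=O\big((\ln n/n)^{c/2}\big)$. The same bound holds with $c=1$ for the class $\cH_1$ of thresholds on $\mathbb Q$.
\end{lemma}
\begin{proof}
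See Appendix~\ref{app:decode}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:spectrum}]
Let $c=4\beta-2\in[0,1]$. By Lemmas~\ref{lem:test}, \ref{lem:hard} and~\ref{lem:decode}, the class $\cH_c$ has $r_n=\tilde\Theta(n^{-c/2})$. In particular $\Rep=\infty$, and Theorem~\ref{thm:law} gives $\cE_n=\tilde\Theta(n^{-1/2-c/4})=\tilde\Theta(n^{-\beta})$.

For $\cH_0$ we have $r_n\ge1/80$ for large $n$, so the lower bound in Theorem~\ref{thm:law} loses no logarithm. Training alone matches it, and Theorem~\ref{thm:regimes}(b) gives $\Es_n$. Theorem~\ref{thm:regimes} provides the exponents $0$, $1$ and $\infty$ and excludes all others outside $[1/2,3/4]$.
\end{proof}

\appendix

\section{Proof of Lemma~\ref{lem:lower}}
\label{app:lower}

\paragraph{The bound $1/(32n)$.}
We use the dilution argument of \cite{ABM19}. Suppose a weakly private algorithm has worst-case excess risk $e<1/(32n)$. Fix $x_0\in X$. Given $P$ and $h\in\cH$, let $D$ draw from $P_h$ with probability $1/(2n)$ and otherwise return $z_0=(x_0,h(x_0))$.

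With probability at least $1/2$, all records of Client 1 equal $z_0$. Conditional on this event, $\E P(\hat h_1\ne h)\le4ne<1/8$. So for some value of the other datasets, the event $P(\hat h_1\ne h)\le1/4$ has probability at least $1/2$. By (F1), it has probability at least $p=\Phi(-mn\mu)$ when all $mn$ records equal $z_0$.

There are only two possible values of $z_0$. Drawing $\lceil2/p\rceil$ independent outputs for each gives a menu that witnesses $\Rep<\infty$, a contradiction.

\paragraph{Compressing the transcript.}
Now fix a protocol with an untrusted server and worst-case excess risk $e\ge1/(32n)$. Let $u$ be the dataset of Client 1 and let $v$ collect the other datasets. Let $\tau$ be the list of messages sent or received by Client 1. For every $j$, including $j=1$, the coalition that excludes Client $j$ knows $\tau$. Hence $\tau$ is $\mu$-GDP in every record.

Let $\lambda$ be the law of $\tau$ on a fixed input $(u_0,v_0)$. On input $(u,v)$, its density with respect to $\lambda$ factors as $a(u,\tau)\,b(v,\tau)$, where $a$ and $b$ are the densities on inputs $(u,v_0)$ and $(u_0,v)$. Also,
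\[
\E[\hat h_1(x)\mid u,v,\tau]=F(u,x,\tau)\in[-1,1]
\]
does not depend on $v$. To see both facts, give $u$ and $v$ independent priors of full support. Each message in $\tau$ is a function of the earlier messages and of the data and coins of one side. By induction, the two sides are conditionally independent given $\tau$. Bayes' rule gives the factorization.

For any law $\nu$ of $v$, put $b_\nu=\E_{v\sim\nu}b(v,\cdot)$. The mean prediction of Client 1 is
\[
\Psi_\nu(u,x)=\E_{\tau\sim\lambda}\big[a(u,\tau)F(u,x,\tau)b_\nu(\tau)\big]\in[-1,1].
\]
By (F1) and convexity, $\|a(u,\cdot)b_\nu\|_{L_2(\lambda)}\le\Gamma:=\exp((mn\mu)^2/2)$.

Draw $\tau_1,\dots,\tau_J$ independently from $\lambda$. Put $\tilde b=\min\{J,\lfloor Jb_\nu\rfloor/J\}$ and
\[
\tilde\Psi_\nu(u,x)=\frac1J\sum_{i=1}^Ja(u,\tau_i)F(u,x,\tau_i)\,\tilde b(\tau_i).
\]
Rounding causes a bias of at most $1/J$, since $\E_\lambda a=1$. Truncation causes a bias of at most $\Gamma\lambda(b_\nu>J)^{1/2}\le\Gamma/\sqrt J$. The standard deviation is at most $\Gamma/\sqrt J$. So for $J$ large enough,
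\begin{equation}
\label{eq:compress}
\E|\tilde\Psi_\nu(u,x)-\Psi_\nu(u,x)|\le\frac1{4n}\qquad\text{for all }\nu,u,x.
\end{equation}
Given the $\tau_i$, the function $\tilde\Psi_\nu$ is specified by $(\tilde b(\tau_i))_{i\le J}$, which takes at most $(J^2+1)^J$ values. This vector will be the advice, and the $\tau_i$ will be the randomness of the menu.

\paragraph{A faint signal.}
Put $r=2^{14}ne^2\ge16/n$. We show that $r_{n\lceil32\ln n\rceil}\le2r$, and we may assume $r\le1$. Fix $P$ and $h\in\cH$, and let
\[
\mathcal W=\{w\in[0,1]^X:\E_Pw=r\},\qquad\gamma=\frac1{16\sqrt{nr}}.
\]
For $w\in\mathcal W$, let $D_w$ have marginal $P$ and $\E[y\mid x]=\gamma w(x)h(x)$. Let $D_0$ have marginal $P$ and fair independent labels.

The concept $h$ is a Bayes classifier for $D_w$. A classifier with mean prediction $g$ has excess risk $\frac\gamma2(r-\E_P[whg])$. So for $\nu=D_w^{(m-1)n}$,
\[
\E_{u\sim D_w^n}\E_P[wh\Psi_\nu(u,\cdot)]\ge r-2e/\gamma=3r/4.
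\]
We have $\mathrm{KL}(D_w\|D_0)\le\gamma^2\E_Pw^2\le\gamma^2r$. By Pinsker's inequality, $D_w^n$ and $D_0^n$ are within $1/16$ in total variation. The inner expectation above lies in $[-r,r]$. Defining $g_\nu(x)=\E_{u\sim D_0^n}\Psi_\nu(u,x)$, we obtain $\E_P[whg_\nu]\ge5r/8$.

\paragraph{Combining the regions.}
The set $\mathcal W$ is convex, and it is compact in the product topology. The payoff $\E_P[whg_\nu]$ is affine and continuous in $w$, and affine in $\nu$. The minimax theorem \cite{Fan53} therefore gives a single law $\nu$ with $\E_P[whg_\nu]\ge r/2$ for all $w\in\mathcal W$. It follows that
\[
P(hg_\nu<1/2)<r.
\]
Otherwise, a multiple of the indicator of this set would lie in $\mathcal W$ and violate the inequality.

Let $L=\lceil32\ln n\rceil$. The decoder splits $nL$ unlabeled points into $L$ blocks and attaches fair random labels. This produces independent $u_1,\dots,u_L\sim D_0^n$. It outputs $x\mapsto\mathrm{sign}\sum_l\tilde\Psi_\nu(u_l,x)$.

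Suppose $h(x)g_\nu(x)\ge1/2$. An error at $x$ requires
\[
\frac1L\sum_lh(x)\Psi_\nu(u_l,x)\le\frac14
\qquad\text{or}\qquad
\frac1L\sum_l|\tilde\Psi_\nu-\Psi_\nu|(u_l,x)\ge\frac14 .
\]
The first event has probability at most $\exp(-L/32)\le1/n$ by Hoeffding's inequality. The second has probability at most $1/n$ by \eqref{eq:compress}. The expected error is thus at most $r+2/n\le2r$. Taking the infimum over protocols finishes the proof. \qed

\section{Proof of Lemma~\ref{lem:upper}}
\label{app:upper}

Let $s=\lfloor n/3\rfloor$ and $r>r_s$. Take a menu of decoders with error at most $r$, and put $\lambda=\min\{1,\sqrt{\ln n/(nr)}\}$. From each decoder we build a learner. It decodes a classifier $g$ from its first $s$ points. On the next $s$ examples it computes
\[
\hat h\in\arg\min_{h\in\cH}\ \widehat\err(h)+\lambda\hat P(h\ne g).
\]

Given $D$ with marginal $P$, choose $h^*\in\cH$ with risk within $1/n$ of the infimum, and use the advice for $(P,h^*)$. By optimality and the triangle inequality,
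\[
\widehat\err(\hat h)-\widehat\err(h^*)\le2\lambda\hat P(g\ne h^*)-\lambda\hat P(\hat h\ne h^*).
\]
Apply (F2) to the sets $\{h(x)\ne y=h^*(x)\}$ and $\{h(x)=y\ne h^*(x)\}$, and use the inequality of arithmetic and geometric means. With probability at least $1-1/n$, all $h\in\cH$ satisfy
\[
\err_D(h)-\err_D(h^*)\le\widehat\err(h)-\widehat\err(h^*)+\lambda\hat P(h\ne h^*)+\frac{C\ln n}{\lambda n}.
\]
Combining the two inequalities, the expected excess risk is at most $2\lambda r+C\ln n/(\lambda n)+2/n$. Apply Lemma~\ref{lem:menu} and let $r\downarrow r_s$. \qed

\section{Proof of Lemma~\ref{lem:test}}
\label{app:test}

\paragraph{From decoders to tests.}
Let $r>\max\{r_n,1/n\}$, and take a menu of $B$ decoders with error at most $r$. Draw the menu and a uniform index. The test decodes $g$ from its first $n$ points, ignoring their labels. It accepts if $g$ misclassifies at most a $16r$ fraction of the other $n$ examples.

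Fix $(P,h,h')$ with $P(h\ne h')>80r$. With probability at least $1/(2B)$, the chosen decoder has expected error at most $2r$ for $(P,h)$. For such a decoder, $\hat P(g\ne h)\le16r$ with probability at least $7/8$. By Chebyshev's inequality, $\hat P(h\ne h')>40r$ with probability at least $19/20$. So the test accepts with probability at least $7/8$ under $P_h$, and at most $1/8+1/20$ under $P_{h'}$. It separates the triple.

\paragraph{From tests to decoders.}
Let $s=\lfloor n/(C\ln n)\rfloor$ and $r>\rho_s$. Draw independent copies $\varphi_1,\dots,\varphi_J$ of a random test that witnesses $r$. Note that
\[
|\varphi_j(P,g)-\varphi_j(P,g')|\le s\,P(g\ne g').
\]

Fix $P$ and $h$. By (F2), $\cH$ has an $n^{-2}$-net $\mathcal N\subseteq\cH$ of size at most $n^{C_0}$, where $C_0$ depends only on the VC dimension. Choose $J$ so that $n^{C_0}(1-\eta)^J\le1/n$. With probability at least $1-1/n$, there is a set $I\subseteq[J]$ of size at most $n^{C_0}$ whose tests separate $h$ from every $h'\in\mathcal N$ with $P(h\ne h')>r$. The advice consists of $I$ and the values $\varphi_j(P,h)$ for $j\in I$, rounded to within $1/32$.

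The decoder chooses one candidate in $\cH$ for each trace on the first half of its points. By (F2), after enlarging $C_0$, there are at most $n^{C_0}$ candidates. With probability at least $1-1/n$, one of them, $h_0$, satisfies $P(h_0\ne h)\le C_0\ln n/n$.

The decoder cuts the second half into blocks of size $s$. It estimates each $\varphi_j(P,g)$, for $j\in I$ and each candidate $g$, by labeling the blocks with $g$. If $C$ is large, Hoeffding's inequality makes all estimates accurate to $1/32$ with probability at least $1-1/n$. The decoder outputs a candidate whose estimates are all within $1/8$ of the advice.

For $C\ge32C_0$, the candidate $h_0$ qualifies. If $g$ qualifies and $h'\in\mathcal N$ is nearest to $g$, then
\[
|\varphi_j(P,h')-\varphi_j(P,h)|\le 3/16+sn^{-2}<1/2\qquad\text{for all }j\in I.
\]
Hence $P(h'\ne h)\le r$. The expected error is at most $r+n^{-2}+3/n$. \qed

\section{Proof of Theorem~\ref{thm:regimes}}
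\label{app:regimes}

Since $\err_D(g)\le\err_D(h)+P(g\ne h)$, a menu of decoders is also a menu of learners. Lemma~\ref{lem:menu} thus gives $\cE_{n}\le r_{n-1}$.

\paragraph{(a)} If $\Rep<\infty$, then $r_0=0$ by (F3). If $\VC=\infty$, fix $m$ and label a shattered set much larger than $mn$ uniformly at random. Under the uniform marginal, every algorithm has expected error arbitrarily close to $1/2$ or larger. Random guessing has excess risk at most $1/2$.

\paragraph{(b)} The lower bound is in Lemma~\ref{lem:lower}. For the upper bound, the server lists the traces of $\cH$ on the first $n-1$ points of Client $i$, and pads the list to length $B=n^d$. It runs the one-inclusion learner on each trace. For any fixed $h\in\cH$, one of the resulting classifiers is at expected distance at most $d/n$ from $h$.

The server computes the average loss of each classifier on the last records of the other clients. It adds independent Gaussian noise of variance $mB/((m-1)\mu)^2$ to each average, and gives Client $i$ the minimizer from its own list.

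The last record of Client $j$ changes at most $mB$ averages, each by at most $1/(m-1)$. Its other records affect only its own output. The algorithm is therefore strongly private. The sampling error and the noise both vanish as $m\to\infty$.

\paragraph{(c)} It suffices to prove $r_n=O(1/n)$. Take $G_s$, $C$ and $\eta$ from (F4). For $U\in X^s$, let $\Lambda(U)$ be the set of classifiers that $G_s$ outputs with probability at least $\eta/2$ on some labeling of $U$. Then $|\Lambda(U)|\le2^{s+1}/\eta$. For $U\sim P^s$, the classifier promised by (F4) lies in $\Lambda(U)$ with probability at least $\eta/2$.

For $0\le j\le J=\lfloor\log_2n\rfloor$, the decoder cuts its sample into $2^j$ blocks of size $s_j=\lfloor n/2^j\rfloor$. Let $\Lambda_j$ be the union of their lists. The classifier $g_j$ promised for size $s_j$ is missing from $\Lambda_j$ with probability at most $(1-\eta/2)^{2^j}$.

Only countably many classifiers appear in any list. The randomness of the menu is a random hash function on them with a large finite range. The advice consists of the hash values of $g_0,\dots,g_J$. The decoder outputs a classifier with the advised hash value from the first $\Lambda_j$ that contains one. If the range is large enough, a false match has probability at most $1/n$. The expected error is at most
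\[
\frac Cn+\sum_{j=1}^J\frac{C}{s_j}(1-\eta/2)^{2^{j-1}}+(1-\eta/2)^{2^J}+\frac1n=O(1/n).
\]

\paragraph{(d)} Lemmas~\ref{lem:test} and~\ref{lem:hard} give $r_n=\Omega(n^{-1/2})$. In particular $\Rep=\infty$, and Theorem~\ref{thm:law} gives the lower bound. Training alone gives the upper bound. \qed

\section{Proof of Lemma~\ref{lem:sets}}
\label{app:sets}

Put each element of $[K]$ in $A$ independently with probability $K^{-c}$, and let $A_K=\{2a:a\in A\}$. It suffices to show that $A$ has the three properties with probability tending to one. Property (A1) follows from Chebyshev's inequality.

There are at most $K^3$ progressions in $[K]$. By the Chernoff bound, one of length $\ell$ violates (A2) with probability at most
\[
\big((\mathrm e/C)(\ell/K)^c\big)^{C\ell^{1-c}}.
\]
Take $C\ge8/c$. This is at most $K^{-4}$ when $\ell\le\sqrt K$, and at most $2^{-K^{(1-c)/2}}$ otherwise.

Up to translation, there are at most $K^k$ sets $F$ of size $k$ to consider in (A3). Each translate of $F$ meets fewer than $k^2$ others. So if $A$ contains $(k+1)k^2$ translates of $F$, it contains $k+1$ disjoint ones. This happens for some $F$ with probability at most $K^k(K^{1-ck})^{k+1}\le1/K$.

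Now suppose $v\ge3$ points are shattered. They all belong to one concept, so they lie over one route. Choose two of them, one of lowest and one of highest level. By $(*)$, every concept containing these two follows the same route between them, with the checksum shifted by a constant.

In $\cH_0$ the shift must be even, so such a concept contains all $v$ points. This is a contradiction. In $\cH_c$, the values $j-\sigma_t$ of the other $v-2$ points must be distinct and shattered by translates of $A_K$. Then (A3) gives $v\le2+k+\log_2C$. \qed

\section{Proof of Lemma~\ref{lem:hard}}
\label{app:hard}

\subsection{A Ramsey Lemma}

Let $Y$ be a finite set of marks. A sample $S\in([T]\times Y)^n$ consists of $n$ levels and their marks. If its levels are distinct, its \emph{pattern} consists of their relative order and the marks.

\begin{lemma}
\label{lem:rank}
For all $n,Y,N$ and $\zeta>0$, there is $T$ with the following property. Let $\varphi:([T]\times Y)^n\to[0,1]$ be any random function, and put $\kappa(S,S')=\E[\varphi(S)\varphi(S')]$. Then there is $W\subseteq[T]$ of size $N$ such that, among pairs $(S,S')$ with $2n$ distinct levels in $W$, the value $\kappa(S,S')$ varies by at most $\zeta$ when the pattern of $S$ and the pattern of $S'$ are held fixed.
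\end{lemma}

In particular, the way the two samples interleave hardly matters.

\begin{proof}
Let $\xi=\zeta/(6n^2+2)$. Color each $2n$-subset of $[T]$ by a table. The table lists $\kappa$, rounded to within $\xi$ in $[0,1]$, for every assignment of the subset to the $2n$ positions and every choice of marks. The number of colors does not depend on $T$ or $\varphi$. By Ramsey's theorem, large $T$ gives a homogeneous set of any prescribed size. On this set, $\kappa$ is within $\xi$ of a number that depends only on the marks and the joint order of the $2n$ levels.

Let $p$ and $q$ be these numbers for two joint orders that differ by swapping adjacent levels, one from each sample. Fix the other levels. Let the swapped ones range over $t_1<t'_1<\dots<t_\ell<t'_\ell$ in the appropriate gap. This gives samples $S_i$ and $S'_j$ such that $\kappa(S_i,S'_j)$ is within $\xi$ of $p$ for $i\le j$, and within $\xi$ of $q$ for $i>j$.

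View $\varphi(S)$ as a vector in the unit ball of $L_2$. Suppose $\gamma=|p-q|/2-\xi>0$. The vectors $(\varphi(S_i),1)$ and $\pm(\varphi(S'_j),-(p+q)/2)$ have norm at most $\sqrt2$, and their inner products realize $\ell$ distinct thresholds with margin $\gamma$. The Perceptron learns these thresholds with at most $4/\gamma^2$ mistakes \cite{Nov62}. Binary search forces $\lfloor\log_2\ell\rfloor$ mistakes. For large $\ell$ we conclude that $|p-q|\le3\xi$.

At most $n^2$ such swaps move all levels of $S$ below all levels of $S'$. So $\kappa$ is within $(3n^2+1)\xi=\zeta/2$ of a function of the two patterns. Let $W$ be any $N$ elements of the homogeneous set.
\end{proof}

\subsection{Checksum Classes}

Fix a random $n$-sample test $\varphi$ and $\eta>0$. We find a triple at large distance that $\varphi$ separates with probability less than $\eta$.

Let $K=\max\{K_0,\lceil4\sqrt n\rceil\}$. Define a distribution $q$ on $\Z$ by
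\[
q(j)=\frac1{Z_0}\max\Big\{0,\ 1-\frac{\mathrm{dist}(j,[1,2K])}{K}\Big\}^2,\qquad 2K\le Z_0\le4K.
\]
Then $\sum_j(\sqrt{q(j+1)}-\sqrt{q(j)})^2\le K^{-2}$. By subadditivity of the squared Hellinger distance, adding one to every coordinate changes $q^n$ by at most $\sqrt n/K\le1/4$ in total variation.

Take $T$ from Lemma~\ref{lem:rank} with marks $Y=\{-K,\dots,3K\}\times\{\pm1\}$. It does not depend on the prime $Q$. Draw $a,b\in V^T$ uniformly and independently of $\varphi$, and put $\sigma_0=0$. Let $\varphi'$ be the random function obtained by applying $\varphi$ after the map
\[
(t,j,y)\mapsto\big((x_t,\sigma_t+j),\,y\big).
\]
Let $\kappa$ and $W$ be given by Lemma~\ref{lem:rank} for $\varphi'$. Write $S^+$ for the sample $S$ with every $j$ increased by one. We claim that
\begin{equation}
\label{eq:shift}
|\kappa(S,S')-\kappa(S,S'^+)|\le2\zeta+3/Q
\end{equation}
whenever the $2n$ levels are distinct elements of $W$ and all marks lie in $Y$.

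At a cost of $2\zeta$, we may assume that for some $s$, the levels of $S$ are less than $s$ and those of $S'$ are at least $s$. Condition on $\varphi$ and on all $a_t,b_t$ with $t\ne s$. The image of $S$ then depends only on $a_s$. The image of $S'$ depends only on $b_s$ and $\chi=\chi(a_s,b_s)$. So there are $[0,1]$-valued functions $f$ and $g$ with
\[
\varphi'(S)=f(a_s),\qquad\varphi'(S')=g(b_s,\chi),\qquad\varphi'(S'^+)=g(b_s,\chi+1).
\]
For a nontrivial additive character $\omega$ of $\F_Q$, the $Q^4\times Q^4$ matrix with entries $\omega(\langle a_s,b_s\rangle)$ has operator norm $Q^2$. Expanding an indicator in characters gives, for all $i\in\{0,\dots,Q-1\}$ and all $i'$,
\[
\big|\E\big[f(a_s)\,g(b_s,i')\,(\mathbf 1\{\chi=i\}-1/Q)\big]\big|\le Q^{-2}.
\]
Thus $\E[f(a_s)g(b_s,\chi)]$ is within $1/Q$ of the average of $\E[f(a_s)g(b_s,i)]$ over $i=0,\dots,Q-1$. Likewise, $\E[f(a_s)g(b_s,\chi+1)]$ is within $1/Q$ of the average over $i=1,\dots,Q$. These two averages differ by at most $1/Q$, which proves \eqref{eq:shift}.

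Let $P$ be the law of $(x_t,\sigma_t+j)$, where $t$ is uniform on $W$ and $j\sim q$ independently. Let $h=h_{a,b,0}$ and $h'=h_{a,b,1}$. Let $S$ consist of $n$ independent such pairs $(t,j)$, labeled positive when $j\in A_K$. The image of $S$ has law $P_h^n$. The image of $S^+$ has a law within $1/4$ of $P_{h'}^n$. Therefore
\[
|\varphi(P,h)-\varphi(P,h')|\le\tfrac14+|Z|,\qquad Z=\E_S[\varphi'(S)-\varphi'(S^+)].
\]
Let $S'$ be an independent copy of $S$. The $2n$ levels are distinct except with probability at most $2n^2/N$. By \eqref{eq:shift},
\[
\E Z^2=\E\big[\kappa(S,S')-\kappa(S,S'^+)-\kappa(S^+,S')+\kappa(S^+,S'^+)\big]\le4\zeta+\frac6Q+\frac{4n^2}N.
\]
Choose $\zeta$, $N$ and $Q$ so that this is less than $\eta/16$. Then $\Pr(|Z|\ge1/4)<\eta$, where the probability is over $\varphi$, $a$ and $b$. So for some fixed $a$ and $b$, the test separates $(P,h,h')$ with probability less than $\eta$.

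In $\cH_0$ we have $P(h\ne h')=1$. In $\cH_c$, the sets $A_K$ and $A_K+1$ are disjoint, so
\[
P(h\ne h')\ge q(A_K)\ge K^{-c}/8=\Omega(n^{-c/2}).
\]

\subsection{Classes of Infinite Littlestone Dimension}

Fix $\varphi$ and $\eta$ again. Identify $[T]$ with the points given by (F5), and apply Lemma~\ref{lem:rank} with the labels as marks. Put $w=1/(8\lceil\sqrt n\rceil)$ and let $N$ be a large multiple of $1/w$. Let $P$ be uniform on $W$. Let $h$ and $h'$ be thresholds of mass $1/2$ and $1/2+w$.

With ties broken at random, the pattern of a sample is determined by a uniform permutation and an independent binomial count of positive labels. By Pinsker's inequality, the two binomial laws are within $\sqrt{2n}\,w<1/5$ in total variation. For large $N$, we can therefore couple $S\sim P_h^n$ with $\tilde S\sim P_{h'}^n$ so that the following event $G$ has probability at least $3/4$: each sample has distinct levels, and their patterns agree.

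Put $Z=\E[(\varphi(S)-\varphi(\tilde S))\mathbf 1_G\mid\varphi]$. Then $|\varphi(P,h)-\varphi(P,h')|\le1/4+|Z|$. Expand $\E Z^2$ using two independent copies of the coupling. The copies share a level with probability at most $4n^2/N$. If they do not, and $G$ holds for both, the four values of $\kappa$ in the expansion are within $\zeta$ of each other. Hence $\E Z^2\le2\zeta+8n^2/N$, which can be made less than $\eta/16$. So $\rho_n\ge w\ge1/(16\sqrt n)$. \qed

\section{Proof of Lemma~\ref{lem:decode}}
\label{app:decode}

Put $\eps=\sqrt{\ln n/n}$. Constants in this section depend only on $c$. Each estimate fails with probability $O(1/n)$, which adds $O(1/n)$ to the expected error. Fix $P$ and a concept $h$.

\paragraph{Thresholds.}
Consider the initial segments of a fixed linear order on $X$. By the Dvoretzky--Kiefer--Wolfowitz inequality, their empirical masses are all within $\eps$ of their true masses. To describe a segment $I$, the advice gives $P(I)$ to within $1/n$. The decoder picks a segment $\hat I$ whose empirical mass is within $2\eps$ of the advice. The segment $I$ qualifies. Since segments are nested, $I\triangle\hat I$ has true and empirical mass at most $4\eps$. This proves the claim for $\cH_1$.

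\paragraph{Finding the route.}
Now let $h\in\cH_c$ with $0<c<1$, and let $\pi$ be the set of all points over its route. A vertex of level $t$ with the same parameters $(K,Q,T)$ lies on the route exactly when its first $t$ symbols are a prefix of $b$ and its other symbols are a suffix of $a$.

Each of these conditions says that a node of a fixed forest is an ancestor of a given leaf, or equal to it. The forest has one tree for each $(K,Q,T)$. Such nodes are exactly those that come no later than the leaf in preorder and no earlier in postorder. Hence there are four fixed linear orders on the domain such that every $\pi$ is an intersection of initial segments, one from each order.

The advice gives the four masses, as above. The decoder picks a route whose four segments all qualify. Its set of points $\hat\pi$ satisfies
\[
P(\pi\triangle\hat\pi)\le16\eps,\qquad\hat P(\pi\triangle\hat\pi)\le16\eps.
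\]

Give a point $(x_t,j)\in\pi$ the coordinate $j-\sigma_t$. Let $q$ be the sub-probability measure on $\Z$ induced by $P$ on $\pi$. The decoder defines its own coordinates on $\hat\pi$, starting the checksum at zero, and obtains an empirical measure $\hat q$.

By $(*)$, the two coordinates differ by a constant on $\pi\cap\hat\pi$. The procedure below commutes with translations, so in the analysis we may take this constant to be zero. Then $\hat q$ is within $16\eps$ in $\ell_1$ of the empirical version of $q$.

\paragraph{Finding a translate.}
Let $(E,k')$ be either $(A_K,k)$ or $(\{0\},1)$. Write $q^*(F)$ for the mass of $F$ after its $k'-1$ heaviest points are removed, and define $\hat q^*$ in the same way. Let $\theta=C_1\eps^c$, where $C_1$ is large. We claim:
\begin{center}
\emph{If $q^*(E+s_0)\ge\theta$, then bounded advice lets the decoder find $s_0$ exactly.}
\end{center}
Here $P(\pi)\ge\theta>16\eps$, so $\hat\pi$ meets $\pi$ and the decoder knows $K$. Translating again, assume $s_0=0$.

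Let $\Delta=\{s:q^*(E+s)\ge\eps\}$. For $s\in\Delta$, with probability at least $\eps^{k'}$, a set of $k'$ independent draws from $P$ lies in $\pi$ and has distinct coordinates in $E+s$. By (A3), $|\Delta|\le C\eps^{-k'}$.

The decoder \emph{marks} $s$ if $\hat q^*(E+s)\ge\theta/2$. Translates of $E$ with at most $k'-1$ points removed form a class of bounded VC dimension. By (F2), $|\hat q^*(E+s)-q^*(E+s)|=O(\eps)$ for all $s$. So for large $C_1$, the integer $0$ is marked and every marked integer lies in $\Delta$.

Let $L=\lceil1/\eps\rceil$ and $M=CL^{1-c}$. For $g\ne0$ and $1\le\ell\le L$, define
\[
\Sigma(s,g,\ell)=\sum_{i=0}^{\ell-1}q(E+s+ig),
\]
and define $\hat\Sigma$ from $\hat q$ in the same way. By (A2), $\Sigma$ is the integral of a function with values in $[0,M]$. Hoeffding's inequality and a union bound over polynomially many triples give
\[
|\hat\Sigma(s,s'-s,\ell)-\Sigma(s,s'-s,\ell)|\le C_2M\eps
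\]
for all distinct $s,s'\in\Delta$ and all $\ell\le L$. The constant $C_2\geq1$ does not depend on $C_1$.

The advice is the table of values $\Sigma(0,g,\ell)$ for nonzero $g\in\Delta-\Delta$, rounded to within $1/n$. The integers $g$ are unbounded, so each entry is filed under a hash of $g$. The hash function is part of the randomness of the menu. A range of size polynomial in $n$ makes it injective on $\Delta-\Delta$ with probability at least $1-1/n$. The length of the advice is thus bounded in terms of $n$ and $c$.

The decoder accepts a marked $s$ if, for every other marked $s'$ and every $\ell\le L$, the value $\hat\Sigma(s,s'-s,\ell)$ is within $2C_2M\eps$ of the entry for $(s'-s,\ell)$. It accepts $0$. Suppose it also accepts some $s\ne0$. Taking $s'=0$ and telescoping gives
\[
\big|q(E+s)-q(E-(\ell-1)s)\big|=\big|\Sigma(s,-s,\ell)-\Sigma(0,-s,\ell)\big|\le4C_2M\eps
\]
for all $\ell\le L$. Comparing with $\ell=1$, we get $q(E-is)\ge q(E)-8C_2M\eps$ for $0\le i<L$. These $L$ masses sum to at most $M$. Therefore
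\[
\theta\le q(E)\le M/L+8C_2M\eps=O(\eps^c),
\]
which is false for large $C_1$. This proves the claim.

\paragraph{Recovering the concept.}
If $A_K$ keeps mass at least $\theta$ after its $k-1$ heaviest points are removed, apply the claim with $E=A_K$. The decoder outputs the points of $\hat\pi$ whose coordinates lie in the translate it found. The error is at most $16\eps$.

Otherwise, at most $k-1$ elements of $A_K$ carry all but $\theta$ of its mass. Apply the claim with $E=\{0\}$ to each of them that has mass at least $\theta$. The decoder outputs the points of $\hat\pi$ with these coordinates. The error is at most $k\theta+16\eps$.

The advice states which case applies. Hence $r_n=O(\eps^c)$. \qed

\end{document}
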